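\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wconv}{\Rightarrow}
\allowdisplaybreaks

\title{Gaussian approximations with random multipliers:\\
sharp bounds without a lag condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Gaussian approximations for the partial sums of a non-stationary time series are known to survive multiplication of the summands by estimated matrices, provided that each matrix is computed from data lagging behind its summand. We remove this proviso. The multipliers may depend on the entire sample, and their effect is bounded by three terms, with absolute constants, in every dimension and under second moments only. Each term has the optimal order. In fixed dimension we obtain a functional central limit theorem with an explicit correction term, in which the multipliers may also have a random limit. For lagged multipliers, we replace the known sufficient conditions by a weaker one that is necessary and sufficient. As an application, we studentize a locally stationary time series by one-sided or two-sided estimates of its long-run covariance.
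\end{abstract}

\section{Introduction}

For centered, stationary and weakly dependent random vectors $X_t$, the process $S_n(u)=n^{-1/2}\sum_{t\le un}X_t$ converges weakly to a Brownian motion \citep{Billingsley}. This functional central limit theorem (FCLT) extends to locally stationary arrays $X_{t,n}$ \citep{DRW,HR}. When no limit exists, for instance because the dimension grows, $S_n$ can still be coupled with a Gaussian process. Optimal couplings go back to \citet{KMT}. For dependent data, see \citet{BLW}, \citet{KW}, \citet{BKW} and \citet{GL}, and in high dimensions \citet{MS}.

In statistics the summands are often weighted by estimated matrices $\hg_{t,n}\in\R^{m\times d}$, which leads to the process
\[
\tS_n(u)=\frac1{\sqrt n}\sum_{t=1}^{\lfloor un\rfloor}\hg_{t,n}X_{t,n},\qquad u\in[0,1].
\]
The closest earlier work, and to our knowledge the strongest in this setting, is \citet{Mies24}. Like \citet{Mies23}, it assumes that for some lag $L_n\ge1$,
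\begin{equation}
\text{$\hg_{t,n}$ depends only on the innovations up to time $t-L_n$.}\tag{M}\label{M}
\end{equation}
Let $g_{t,n}$ be non-random matrices and $\Lambda_n^2=\sum_t\EE\|\hg_{t,n}-g_{t,n}\|^2$. Suppose that the physical dependence measure of order $q>2$ satisfies $\delta_n(h)\le\Theta_n(h+1)^{-\beta}$ with $\beta>1$. Theorem~3 of \citet{Mies24} bounds the cost of replacing $\hg_{t,n}$ by $g_{t,n}$ by
\begin{equation}\label{eq:old}
\mathcal O_P\Big(\frac{\Theta_n\Lambda_n}{\sqrt n}+\Lambda_n\sum_{h\ge L_n}\delta_n(h)+n^{\frac1q-\frac12}L_n\max_t\|g_{t,n}\|\Big).
\end{equation}
The main result of that paper, its Theorem~5, is an FCLT for $\tS_n$. It requires these terms to vanish, and the total variation in time of the model and of $g_{t,n}$ to grow slowly. Condition \eqref{M} excludes two-sided smoothers and full-sample estimators, and under serial dependence \eqref{eq:old} typically forces a growing gap between estimator and summand.

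We strengthen these two theorems in three ways.
\begin{itemize}
\item[(i)] Condition \eqref{M} is dropped. Theorem~\ref{thm:main} holds for arbitrary square-integrable multipliers, and Theorem~\ref{thm:lower} shows that its terms cannot be improved.
\item[(ii)] The FCLT (Theorem~\ref{thm:fclt}) needs no lag, no bound on the total variation, and no moments beyond the second. It identifies the only obstruction to convergence, and it allows the multipliers to have a random limit.
\item[(iii)] If \eqref{M} does hold, the third term in \eqref{eq:old} disappears, and the second improves from the order $\Lambda_nL_n^{1-\beta}$ to $\Lambda_nL_n^{1/2-\beta}$. The resulting condition for the FCLT is necessary and sufficient (Corollary~\ref{cor:iff}).
\end{itemize}
Section~\ref{sec:example} treats local studentization under serial dependence, which \citet{Mies24} suggests but does not carry out. We do not improve the coupling rate for non-random weights. Any such rate can be inserted into Theorem~\ref{thm:main}.

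Several related ideas come from other fields. Stability of an estimator is known to replace sample splitting in the central limit theorem for a single sum, see \citet{CSA} for independent data and \citet{CL} for mixing data. Our splitting of $\tS_n$ into a centered part and a correction is a discrete relative of the Skorohod integral and its trace term \citep{NP}. The idea of imposing regularity in the future directions only is due to \citet{AN}. For adapted integrands, convergence to stochastic integrals is classical \citep{KP,Hansen}.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|F\|_q=(\EE\|F\|^q)^{1/q}$. For a matrix-valued function on $[0,1]$, let $|f|^2=\int_0^1\|f(v)\|^2dv$. The relation $\preceq$ is the semidefinite order, and $\wconv$ is weak convergence. Intervals of indices consist of integers. The constant $C$ may change from line to line and does not depend on $n$.

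\section{Finite-range approximations for time series}

Let $\epsilon_i$, $i\in\Z$, be iid $U(0,1)$ seeds and $\beps_t=(\epsilon_t,\epsilon_{t-1},\dots)$. We consider centered, square-integrable random vectors
\[
X_{t,n}=G_{t,n}(\beps_t)\in\R^d,\qquad t=1,\dots,n,
\]
with measurable kernels $G_{t,n}$. For $A\subset\Z$, the operator $\EE_A$ integrates out the seeds $\epsilon_i$, $i\in A$, and $D_iF=F-\EE_{\{i\}}F$. These operators are commuting orthogonal projections. If $F^{(i)}$ arises from $F$ by replacing $\epsilon_i$ with an independent copy, then
\begin{equation}\label{eq:ES}
\|F-\EE_AF\|_2^2\le\sum_{i\in A}\|D_iF\|_2^2,\qquad \|D_iF\|_2\le\|F-F^{(i)}\|_2 .
\end{equation}
The first inequality is that of \citet{ES}. It extends to infinite $A$ because functions of finitely many seeds are dense.

Let $X_{t,n}^{[h]}=\EE(X_{t,n}\mid\epsilon_{t-h+1},\dots,\epsilon_t)$, with $X_{t,n}^{[0]}=0$. We assume that there are a non-increasing sequence $r_n(h)\to0$, $h\to\infty$, and a number $\omega_n\in(0,1]$ such that, for all $t$ and all $h\ge0$,
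\begin{equation}
\begin{gathered}
\|X_{t,n}-X_{t,n}^{[h]}\|_2\le r_n(h),\qquad
\Cov(X_{t,n}-X_{t,n}^{[h]})\preceq\omega_n^2r_n(h)^2I_d,\\
\Omega_n:=\sum_{h\ge1}\sqrt h\,\nu_n(h)<\infty,\qquad\text{where }\ \nu_n(h)=r_n(h-1)-r_n(h).
\end{gathered}\tag{B.1}\label{B1}
\end{equation}
The choice $\omega_n=1$ makes the second inequality a consequence of the first. We ignore the trivial case $r_n(0)=0$. Since $r_n(h)=\sum_{j>h}\nu_n(j)$,
\begin{equation}\label{eq:abel}
\Omega_n=\sum_{h\ge0}(\sqrt{h+1}-\sqrt h)\,r_n(h),\qquad
\sqrt h\,r_n(h)\le\sum_{j>h}\sqrt j\,\nu_n(j).
\end{equation}
Thus \eqref{B1} is a near-epoch dependence condition \citep{McLeish}, with summability of the type used by \citet{MW}.

\begin{remark}\label{rem:phys}
The physical dependence measure of \citet{Wu} is $\delta_n(h)=\max_t\|X_{t,n}-X_{t,n}^{(t-h)}\|_q$, $q\ge2$. Suppose, as in \citet{Mies24}, that
\begin{equation}
\delta_n(h)\le\Theta_n(h+1)^{-\beta}\qquad\text{for some }\beta>1.\tag{P}\label{P}
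\end{equation}
By \eqref{eq:ES}, condition \eqref{B1} then holds with $\omega_n=1$ and
\[
r_n(h)=\Big(\sum_{j\ge h}\delta_n(j)^2\Big)^{1/2}\le\sqrt2\,\Theta_n(h+1)^{\frac12-\beta},\qquad\Omega_n\le C_\beta\Theta_n .
\]
\end{remark}

We split the time series at the scales where $r_n$ halves. Let $h_\ell=\min\{h\ge0:r_n(h)\le2^{-\ell}r_n(0)\}$ for $\ell\ge0$. Then $0=h_0<h_1\le h_2\le\dots$ and, in mean square,
\[
X_{t,n}=\sum_{\ell\ge1}Z_{t,\ell},\qquad Z_{t,\ell}=X_{t,n}^{[h_\ell]}-X_{t,n}^{[h_{\ell-1}]}.
\]

\section{Strong approximation with arbitrary multipliers}

From now on, $\hg_{1,n},\dots,\hg_{n,n}\in\R^{m\times d}$ are arbitrary square-integrable functions of $\beps_n$. We describe them by three quantities. The first is the distance to the target matrices $g_{t,n}$,
\[
\Lambda_n^2=\sum_{t=1}^n\|\hg_{t,n}-g_{t,n}\|_2^2 .
\]
The second measures how much a multiplier uses the recent seeds that drive its own summand:
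\[
\lambda_n(h)^2=\sum_{t=1}^n\|\hg_{t,n}-\EE_{(t-h,t]}\hg_{t,n}\|_2^2,\qquad
\Pi_n=\sum_{h\ge1}\lambda_n(h)\,\nu_n(h).
\]
The third is the sensitivity to future seeds, which comes with an effective order $\kappa_n$:
\[
\Upsilon_n^2=\sum_{t=1}^n\sum_{i=t+1}^n\|D_i\hg_{t,n}\|_2^2,\qquad
\kappa_n=\frac1{\Upsilon_n^2}\sum_{t=1}^n\sum_{i,j=t+1}^n\|D_iD_j\hg_{t,n}\|_2^2 .
\]
We put $\kappa_n=1$ if $\Upsilon_n=0$. As $1\le\kappa_n\le n$, one may always replace $\kappa_n$ by $n$ in the bounds below. Finally, let
\[
\Delta_n=\Lambda_n+\Upsilon_n\sqrt{\log(e\kappa_n)},\qquad
T_{t,n}=\sum_{\ell\ge1}\big(\hg_{t,n}-\EE_{(t-h_\ell,t]}\hg_{t,n}\big)Z_{t,\ell}.
\]
The series defining the correction $T_{t,n}$ converges absolutely in mean, and it is linear in the multiplier.

\begin{theorem}\label{thm:main}
Assume \eqref{B1}, and let the $g_{t,n}$ be non-random. For all $n$, $d$ and $m$,
\begin{align}
\Big(\EE\max_{k\le n}\Big\|\sum_{t=1}^k\big[(\hg_{t,n}-g_{t,n})X_{t,n}-T_{t,n}\big]\Big\|^2\Big)^{1/2}&\le36\,\omega_n\Omega_n\Delta_n,\label{eq:main1}\\
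\sum_{t=1}^n\EE\|T_{t,n}\|&\le4\sqrt n\,\Pi_n.\label{eq:main2}
\end{align}
Hence, if $Y_{t,n}$ are Gaussian vectors on an extension of the probability space with $\EE\max_{k\le n}\|n^{-1/2}\sum_{t\le k}(g_{t,n}X_{t,n}-Y_{t,n})\|\le\tau_n$, then
\begin{equation}\label{eq:main3}
\EE\max_{k\le n}\Big\|\frac1{\sqrt n}\sum_{t=1}^k(\hg_{t,n}X_{t,n}-Y_{t,n})\Big\|
\le\tau_n+36\,\omega_n\Omega_n\frac{\Lambda_n+\Upsilon_n\sqrt{\log(e\kappa_n)}}{\sqrt n}+4\Pi_n .
\end{equation}
\end{theorem}

For example, assume \eqref{P} with $q>2$, and $m\le n$. Theorem~3.1 of \citet{MS}, applied to $g_{t,n}X_{t,n}$, provides independent centered Gaussian vectors with
\[
\tau_n=C_{q,\beta}\,\Theta_n\max_t\|g_{t,n}\|\sqrt{\log n}\,\Big(\frac mn\Big)^{\chi},\qquad
\chi=\begin{cases}\frac{q-2}{6q-4},&\beta\ge\frac32,\\[2pt]
\frac{(\beta-1)(q-2)}{q(4\beta-3)-2},&1<\beta<\frac32.\end{cases}
\]
The coupling used in Theorem~3 of \citet{Mies24} can be inserted in the same way.

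\begin{remark}\label{rem:lag}
Under \eqref{M} we have $\Upsilon_n=0$ and $\lambda_n(h)=0$ for $h\le L_n$. Also $\lambda_n(h)\le\Lambda_n$ for all $h$, so that
\begin{equation}\label{eq:lag}
\Pi_n\le\Lambda_n\,r_n(L_n).
\end{equation}
Under \eqref{P}, with any $q\ge2$, the bound \eqref{eq:old} therefore improves to
\[
C_\beta\frac{\Theta_n\Lambda_n}{\sqrt n}+4\Lambda_n\Big(\sum_{h\ge L_n}\delta_n(h)^2\Big)^{1/2}.
\]
The factor $\omega_n$ gives a further gain in high dimensions. If the coordinates of $X_{t,n}$ are independent copies of one series, then $\Theta_n$ has order $\sqrt d$, whereas $\omega_n=d^{-1/2}$ is admissible and $\omega_n\Omega_n$ does not depend on $d$.
\end{remark}

The order $\Lambda_n/\sqrt n$ is attained by iid data with $g_{t,n}=1$ and $\hg_{t,n}=1+\Lambda_n/\sqrt n$. The other two terms are attained as well.

\begin{theorem}\label{thm:lower}
Let $d=m=1$, $g_{t,n}=1$ and $\eta_i=\operatorname{sign}(\epsilon_i-\frac12)$.
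\begin{itemize}
\item[(i)] Let $r$ be any non-increasing null sequence with $\Omega=\sum_{h\ge1}\sqrt h\,\nu(h)<\infty$, where $\nu(h)=r(h-1)-r(h)$. Let $X_{t,n}=\sum_{j\ge0}a_j\eta_{t-j}$ with $a_j=(r(j)^2-r(j+1)^2)^{1/2}$, so that \eqref{B1} holds with $r_n=r$. Let $0\le\mu(1)\le\mu(2)\le\dots\le\bar\mu<\infty$. For every $n$ there are $\beps_t$-measurable multipliers $\hg_{t,n}$ with $\Lambda_n\le\bar\mu$, $\lambda_n\le\mu$, and
\[
\EE\,\tS_n(1)=\sum_{h\ge1}\mu(h)\nu(h),\qquad
\Var\big(\tS_n(1)-S_n(1)\big)\le\frac{32\,\Omega^2\bar\mu^2}n .
\]
They satisfy \eqref{M} if $\mu(L_n)=0$.
\item[(ii)] Let $X_{t,n}=\eta_t$, $r_n(h)=\one\{h=0\}$ and $\alpha>0$. For all large $n$ there are multipliers with $\Pi_n=0$, $\max_t|\hg_{t,n}-1|\le3\alpha/\log n$ and $\Upsilon_n\sqrt{\log(en)}\le2\alpha\sqrt n$, such that
\[
\tS_n(1)=S_n(1)+\alpha\,\eta_1\eta_2\cdots\eta_n .
\]
\end{itemize}
\end{theorem}

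In (i), the left side of \eqref{eq:main3} is at least $\sum_h\mu(h)\nu(h)\ge\Pi_n$ for every choice of centered $Y_{t,n}$. The term $4\Pi_n$ is thus optimal up to the factor $4$, for every pair of profiles $r$ and $\mu$. In (ii), the variables $\tS_n(1)^2$ are uniformly integrable with mean $1+\alpha^2$. Hence $\tS_n(1)$ does not converge to $\mathcal N(0,1)$, although $\Lambda_n=o(\sqrt n)$, $\Pi_n=0$ and $\Upsilon_n=\mathcal O(\sqrt{n/\log n})$. So the logarithmic factor in \eqref{eq:main3} cannot be replaced by one of order $o(\sqrt{\log n})$.

\section{Functional central limit theorem}

Now let $d$ and $m$ be fixed. We assume that the dependence is controlled uniformly in $n$, and that the array is locally stationary. That is, for a non-increasing sequence $r$ and jointly measurable kernels $G_v$, $v\in[0,1]$,
\begin{gather}
r_n\le r\ \text{ for all }n,\qquad\sum_{h\ge0}\frac{r(h)}{\sqrt{h+1}}<\infty,\tag{B.2}\label{B2}\\
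\int_0^1\|G_{\lceil vn\rceil,n}(\beps_0)-G_v(\beps_0)\|_2\,dv\to0.\tag{B.3}\label{B3}
\end{gather}
Conditions \eqref{B1} and \eqref{B2} follow from \eqref{P} with $\Theta_n=\mathcal O(1)$. For a kernel $G$, let
\[
V^{(N)}(G)=\Cov\Big(\frac1{\sqrt N}\sum_{t=1}^NG(\beps_t)\Big),\qquad V(G)=\lim_{N\to\infty}V^{(N)}(G),
\]
and write $V_v=V(G_v)$. This is the usual sum of the autocovariances whenever these are summable. We first record a version of the FCLT of \citet{DRW} under our assumptions.

\begin{lemma}\label{lem:fclt}
Under \eqref{B1}--\eqref{B3}, the matrix $V_v$ exists for almost all $v$ and is essentially bounded. Moreover, $S_n\wconv B$ in $D[0,1]$, where $B(u)=\int_0^uV_v^{1/2}dW_v$ for a standard Brownian motion $W$.
\end{lemma}

The targets $g_{t,n}$ in the definition of $\Lambda_n$ may now be random. With $\gamma_n(v)=g_{\lceil vn\rceil,n}$, we assume that
\begin{equation}
\begin{gathered}
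\text{$g_{t,n}$ is $\beps_t$-measurable,\quad the variables $|\gamma_n|^2$ are uniformly integrable,}\\
(\gamma_n,S_n)\wconv(\gamma,B)\quad\text{in }L_2[0,1]\times D[0,1].
\end{gathered}\tag{B.4}\label{B4}
\end{equation}
By Lemma~\ref{lem:fclt}, this holds in the setting of \citet{Mies24}, where
\begin{equation}
\text{$g_{t,n}$ and $\gamma$ are non-random and uniformly bounded, and }\int_0^1\|\gamma_n(v)-\gamma(v)\|\,dv\to0.\tag{B.4$'$}\label{B4p}
\end{equation}
No adaptedness is imposed on the multipliers $\hg_{t,n}$ themselves. Let $R_n(u)=n^{-1/2}\sum_{t\le un}T_{t,n}$. The following theorem is our main result.

\begin{theorem}\label{thm:fclt}
Assume \eqref{B1}--\eqref{B4} and $\Lambda_n+\Upsilon_n\sqrt{\log(e\kappa_n)}=o(\sqrt n)$. Then $B$ is a martingale in the filtration generated by $(\gamma,B)$, and
\begin{equation}\label{eq:joint}
(\gamma_n,\,S_n,\,\tS_n-R_n)\wconv\Big(\gamma,\,B,\,\int_0^\cdot\gamma(v)\,dB(v)\Big).
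\end{equation}
The term $R_n$ can be omitted from \eqref{eq:joint} if and only if $\sup_u\|R_n(u)\|\to0$ in probability, and this is the case if $\Pi_n\to0$. In particular, if \eqref{B4p} holds and $\Pi_n\to0$, then in $D[0,1]$,
\begin{equation}\label{eq:fclt}
\frac1{\sqrt n}\sum_{t=1}^{\lfloor un\rfloor}\hg_{t,n}X_{t,n}\wconv\int_0^u\Sigma_v^{1/2}\,dW_v,\qquad\Sigma_v=\gamma(v)V_v\gamma(v)^T,
\end{equation}
where $W$ is now $m$-variate.
\end{theorem}

By Remarks~\ref{rem:phys} and~\ref{rem:lag}, this contains Theorem~5 of \citet{Mies24}. By Theorem~\ref{thm:lower} and the example preceding it, \eqref{eq:fclt} can fail if any one of $\Lambda_n/\sqrt n$, $\Upsilon_n\sqrt{\log(e\kappa_n)/n}$ and $\Pi_n$ is merely bounded while the other two vanish. For lagged multipliers we obtain a complete answer.

\begin{corollary}\label{cor:iff}
Fix $\beta>1$, $q\ge2$, integers $L_n\ge1$ and numbers $\bar\Lambda_n>0$. The following are equivalent.
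\begin{itemize}
\item[(a)] The convergence \eqref{eq:fclt} holds whenever \eqref{P}, \eqref{B3}, \eqref{B4p} and \eqref{M} are satisfied with $\Theta_n=\mathcal O(1)$ and $\Lambda_n\le\bar\Lambda_n$.
\item[(b)] $\bar\Lambda_n\big(n^{-1/2}+L_n^{1/2-\beta}\big)\to0$.
\end{itemize}
\end{corollary}

Thus a lag of order $n^{1/(2\beta-1)}=o(n)$ makes plain consistency, $\Lambda_n=o(\sqrt n)$, sufficient for every $\beta>1$. The same conclusion can be drawn from \eqref{eq:old} only if $\beta>1+q/(q-2)$.

\section{Example: studentized partial sums of a time series}\label{sec:example}

Theorem~6 of \citet{Mies24} studentizes independent observations by a one-sided local covariance estimate. We now allow for serial dependence and for windows in any position. Assume \eqref{P} with $q=4$ and $\Theta_n=\mathcal O(1)$, as well as \eqref{B3}. Suppose that $V_v\succeq c_0I_d$ for almost all $v$, with a known $c_0>0$.

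Choose a block length $b_n$ and a set $J_n\subset\Z$ of $k_n$ offsets with $\max_{j\in J_n}|j|=o(n)$. Define
\[
U_s=\frac1{\sqrt{b_n}}\sum_{l=0}^{b_n-1}X_{s-l,n},\qquad
\widehat V_t=\frac1{k_n}\sum_{j\in J_n}U_{t+j}U_{t+j}^T,
\]
where $U_s=0$ unless $b_n\le s\le n$. The gap between $t$ and the data entering $\widehat V_t$ is
\[
L_n=\min\{|j-l|:j\in J_n,\ 0\le l<b_n\}.
\]
We allow $L_n=0$, in which case $\widehat V_t$ uses $X_{t,n}$ itself. Let $\psi(x)=\max(x,c_0)^{-1/2}$ act on symmetric matrices through their eigenvalues.

\begin{theorem}\label{thm:stud}
If $b_n\to\infty$ and $b_n\log n+\sqrt{nb_n}\,(L_n+1)^{1-\beta}=o(k_n)$, then in $D[0,1]$,
\[
\frac1{\sqrt n}\sum_{t=1}^{\lfloor un\rfloor}\psi(\widehat V_t)X_{t,n}\wconv W_u .
\]
\end{theorem}

For instance, $k_n\asymp n^{2/3}$ and any $b_n\to\infty$ with $b_n=o(n^{1/3})$ are admissible for every $\beta>1$, without a gap. The limit is pivotal. With $J_n=\{-k_n+1,\dots,0\}$ the process can be computed online, and so it yields a sequential test for a zero mean. A window centered at $t$, which violates \eqref{M} for every lag, gives a retrospective test with the same critical values.

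\section*{Proofs}

We drop the index $n$ where no confusion can arise.

\subsection*{Proof of Theorem \ref{thm:main}}

We first extend Doob's inequality to summands that look into the future. The proof represents their sum as an average of martingales. It combines the Hoeffding decomposition \citep[see][]{ES} with decoupling by a random subset, a device familiar from \citet{BT}.

\begin{lemma}\label{lem:max}
Let $\zeta_0,\dots,\zeta_N$ be independent random elements, and let $\nabla_iF=F-\EE(F\mid\zeta_l,\,l\ne i)$. Let $f_1,\dots,f_N$ be square-integrable $\R^m$-valued functions of $\zeta_0,\dots,\zeta_N$ with $\nabla_jf_j=f_j$. Put
\[
s_0^2=\sum_j\|f_j\|_2^2,\qquad s_1^2=\sum_j\sum_{i>j}\|\nabla_if_j\|_2^2,\qquad
s_2^2=\sum_j\sum_{i,i'>j}\|\nabla_i\nabla_{i'}f_j\|_2^2 .
\]
Then, for every $K\ge1$,
\[
\Big(\EE\max_{k\le N}\Big\|\sum_{j\le k}f_j\Big\|^2\Big)^{1/2}\le4s_0+2s_1\sqrt{2\log K}+\frac{8s_2}{\sqrt K}.
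\]
\end{lemma}

\begin{proof}
For $A\subset(j,N]$, let
\[
f_{j,A}=\prod_{i\in A}\nabla_i\prod_{i\in(j,N]\setminus A}(\mathrm{Id}-\nabla_i)\,f_j .
\]
For fixed $j$, these variables are orthogonal and sum to $f_j$. Each $f_{j,A}$ depends only on $\zeta_0,\dots,\zeta_j$ and $(\zeta_i)_{i\in A}$, and it integrates to zero in $\zeta_j$. With $w_p=\sum_j\sum_{|A|=p}\|f_{j,A}\|_2^2$, we have
\[
s_0^2=\sum_{p\ge0}w_p,\qquad s_1^2=\sum_{p\ge1}p\,w_p,\qquad s_2^2=\sum_{p\ge1}p^2w_p .
\]
For a set $R\subset\{1,\dots,N\}$, define
\[
\xi_j^R=\one\{j\in R\}\sum_{A:\,A\cap R=\emptyset}(|A|+1)f_{j,A},\qquad
\mathcal F_j^R=\sigma(\zeta_i:\ i\le j\text{ or }i\notin R).
\]
Then $\xi_j^R$ is $\mathcal F_j^R$-measurable. If $j\in R$, then $\mathcal F_{j-1}^R\subset\sigma(\zeta_i:i\ne j)$. Hence the $\xi_j^R$ are martingale differences, and Doob's inequality gives
\[
\EE\max_k\Big\|\sum_{j\le k}\xi_j^R\Big\|^2\le4\sum_{j\in R}\ \sum_{A:\,A\cap R=\emptyset}(|A|+1)^2\|f_{j,A}\|_2^2 .
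\]
Average over $R$ with the weights $\theta^{|R|}(1-\theta)^{N-|R|}$, where $0<\theta<1$. The sets $R$ with $j\in R$ and $A\cap R=\emptyset$ have total weight $\theta(1-\theta)^{|A|}$. So the average of $\xi_j^R$ is
\[
\xi_j(\theta)=\theta\sum_A(|A|+1)(1-\theta)^{|A|}f_{j,A},
\]
and by convexity,
\[
\EE\max_k\Big\|\sum_{j\le k}\xi_j(\theta)\Big\|^2\le4\theta\big(w_0+\varphi(\theta)\big),\qquad
\varphi(\theta)=\sum_{p\ge1}(p+1)^2(1-\theta)^pw_p .
\]
Since $\int_0^1(p+1)(1-\theta)^pd\theta=1$, we have $f_j=\int_0^1\theta^{-1}\xi_j(\theta)\,d\theta$. Minkowski's inequality now yields
\[
\Big(\EE\max_k\Big\|\sum_{j\le k}f_j\Big\|^2\Big)^{1/2}\le4s_0+2\int_0^1\sqrt{\varphi(\theta)/\theta}\,d\theta .
\]
As $\varphi\le4s_2^2$, the integral over $(0,1/K)$ is at most $4s_2/\sqrt K$. As $\int_0^1\varphi=\sum_{p\ge1}(p+1)w_p\le2s_1^2$, the Cauchy--Schwarz inequality bounds the integral over $(1/K,1)$ by $s_1\sqrt{2\log K}$.
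\end{proof}

\noindent\underline{Summation over the scales:}
Let $\rho_\ell=2^{1-\ell}r_n(0)$. The vector $Z_{t,\ell}$ is the conditional expectation of $X_t-X_t^{[h_{\ell-1}]}$ given the seeds in $(t-h_\ell,t]$. It is centered, and \eqref{B1} implies
\begin{equation}\label{eq:Z}
\|Z_{t,\ell}\|_2\le\rho_\ell,\qquad\Cov(Z_{t,\ell})\preceq\omega_n^2\rho_\ell^2I_d .
\end{equation}
For every non-decreasing function $\phi\ge0$, we claim that
\begin{equation}\label{eq:scales}
\sum_{\ell\ge1}\phi(h_\ell)\rho_\ell\le4\sum_{h\ge1}\phi(h)\nu_n(h).
\end{equation}
For $0<x<r_n(0)$, let $H(x)=\min\{h:r_n(h)\le x\}$. Then $H(x)=h$ exactly when $r_n(h)\le x<r_n(h-1)$, so the sum on the right equals $\int_0^{r_n(0)}\phi(H(x))\,dx$. The intervals $(\rho_\ell/4,\rho_\ell/2]$ are disjoint and have length $\rho_\ell/4$, and $H\ge h_\ell$ on the $\ell$-th of them. This proves \eqref{eq:scales}.

\medskip\noindent\underline{The correction term:}
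By \eqref{eq:Z} and the Cauchy--Schwarz inequality,
\[
\sum_t\EE\|T_t\|\le\sum_\ell\rho_\ell\sum_t\|\hg_t-\EE_{(t-h_\ell,t]}\hg_t\|_2\le\sqrt n\sum_\ell\lambda_n(h_\ell)\rho_\ell .
\]
Since $\lambda_n$ is non-decreasing, \eqref{eq:scales} gives \eqref{eq:main2}.

\medskip\noindent\underline{The centered part:}
Let $e_t=\hg_t-g_t$. As $g_t$ is non-random,
\begin{equation}\label{eq:split}
e_tX_t-T_t=\sum_{\ell\ge1}\big(\EE_{(t-h_\ell,t]}e_t\big)Z_{t,\ell}.
\end{equation}
Fix $\ell$, and write $h=h_\ell$, $Q_t=(t-h,t]$, $\sigma=\omega_n\rho_\ell$ and $F_t=(\EE_{Q_t}e_t)Z_{t,\ell}$. For any square-integrable random matrix $M$, the factors $\EE_{Q_t}M$ and $Z_{t,\ell}$ are independent. Hence \eqref{eq:Z} gives
\begin{equation}\label{eq:prod}
\|(\EE_{Q_t}M)Z_{t,\ell}\|_2\le\sigma\|M\|_2 .
\end{equation}
In particular, the series \eqref{eq:split} converges in mean square.

Let $t_1<\dots<t_N$ be the elements of $\{1,\dots,n\}$ in one residue class modulo $h$. The blocks $Q_{t_j}$ are disjoint. Let $\zeta_j$ collect the seeds in $Q_{t_j}$, let $\zeta_0$ collect all other seeds, and put $f_j=F_{t_j}$. Then $\nabla_jf_j=f_j$, because $Z_{t_j,\ell}$ is a centered function of $\zeta_j$ and the other factor does not depend on $\zeta_j$. For $i>j$,
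\[
\nabla_if_j=(\EE_{Q_{t_j}}\nabla_ie_{t_j})Z_{t_j,\ell},
\]
and the same formula holds with $\nabla_i\nabla_{i'}$, $i,i'>j$, in place of $\nabla_i$. By \eqref{eq:prod}, and by \eqref{eq:ES} applied once or twice,
\begin{gather*}
\|f_j\|_2^2\le\sigma^2\|e_{t_j}\|_2^2,\qquad
\|\nabla_if_j\|_2^2\le\sigma^2\sum_{a\in Q_{t_i}}\|D_a\hg_{t_j}\|_2^2,\\
\|\nabla_i\nabla_{i'}f_j\|_2^2\le\sigma^2\sum_{a\in Q_{t_i}}\sum_{a'\in Q_{t_{i'}}}\|D_aD_{a'}\hg_{t_j}\|_2^2 .
\end{gather*}
All indices $a,a'$ that occur lie in $(t_j,n]$. Summed over the residue classes, the quantities $s_0^2$, $s_1^2$ and $s_2^2$ are therefore at most $\sigma^2\Lambda_n^2$, $\sigma^2\Upsilon_n^2$ and $\sigma^2\kappa_n\Upsilon_n^2$, respectively.

Apply Lemma~\ref{lem:max} with $K=\kappa_n$ to each of the at most $h$ classes, and add the bounds using the Cauchy--Schwarz inequality. This gives
\[
\Big(\EE\max_{k\le n}\Big\|\sum_{t\le k}F_t\Big\|^2\Big)^{1/2}
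\le\sigma\sqrt h\,\Big[4\Lambda_n+\big(8+2\sqrt{2\log\kappa_n}\big)\Upsilon_n\Big]
\le9\,\omega_n\rho_\ell\sqrt{h_\ell}\,\Delta_n .
\]
Summing over $\ell$ and using \eqref{eq:scales} with $\phi(h)=\sqrt h$, we obtain \eqref{eq:main1}. The triangle inequality then gives \eqref{eq:main3}. \qed

\subsection*{Proof of Theorem \ref{thm:lower}}

\noindent\underline{Part (i):}
Put $\mu(0)=0$. If $r(h)>0$, the sequence $a^{h}=(a_j\one\{j\ge h\}/r(h))_{j\ge0}$ is a unit vector in $\ell_2$. Define
\[
c=\sum_{h\ge0:\ r(h)>0}\big(\mu(h+1)-\mu(h)\big)a^{h},\qquad
\hg_t=1+\frac1{\sqrt n}\sum_{j\ge0}c_j\eta_{t-j}.
\]
Then $\Lambda_n=\|c\|_{\ell_2}\le\bar\mu$. Only the vectors $a^h$ with $h<H$ contribute to the coordinates $j<H$, so the triangle inequality gives
\[
\lambda_n(H)=\Big(\sum_{j<H}c_j^2\Big)^{1/2}\le\mu(H).
\]
In particular, $\mu(L_n)=0$ implies \eqref{M}. Furthermore,
\[
\EE\,\tS_n(1)=\sum_ja_jc_j=\sum_{h\ge0}\big(\mu(h+1)-\mu(h)\big)r(h)=\sum_{h\ge1}\mu(h)\nu(h).
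\]

For the variance, let $\mathsf A=(a_{t-i})$ and $\mathsf C=(c_{t-i})$ have rows $t=1,\dots,n$ and columns $i\in\Z$, where $a_j=c_j=0$ for $j<0$. Then $\tS_n(1)-S_n(1)=n^{-1}\eta^T\mathsf C^T\mathsf A\eta$. A quadratic form in independent signs with matrix $M$ has variance $\sum_{i<j}(M_{ij}+M_{ji})^2\le2\|M\|^2$, and this bound carries over to the present form by truncation. We have $\|\mathsf C\|^2\le n\bar\mu^2$. The operator norm of $\mathsf A$ is at most
\[
\sum_ja_j=\sum_{\ell\ge1}\ \sum_{h_{\ell-1}\le j<h_\ell}a_j\le\sum_{\ell\ge1}\sqrt{h_\ell}\,\rho_\ell\le4\Omega,
\]
by the Cauchy--Schwarz inequality and \eqref{eq:scales}. So the variance is at most $2n^{-2}\cdot n\bar\mu^2\cdot16\,\Omega^2$.

\medskip\noindent\underline{Part (ii):}
Let $H=\sum_{\sqrt n<j\le n}1/j$, so that $H\ge\frac13\log(en)$ for large $n$. With $j=n-t+1$, put
\[
\hg_t=1+\one\{j>\sqrt n\}\,\frac{\alpha\sqrt n}{Hj}\prod_{1\le s\le n,\ s\ne t}\eta_s .
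\]
The formula for $\tS_n(1)$ and the bound $|\hg_t-1|\le\alpha/H$ are immediate. Since $\hg_t$ does not depend on $\epsilon_t$, we have $\Pi_n=\lambda_n(1)=0$. There are $j-1$ seeds in $(t,n]$, and therefore
\[
\Upsilon_n^2=\frac{\alpha^2n}{H^2}\sum_{\sqrt n<j\le n}\frac{j-1}{j^2}\le\frac{\alpha^2n}H\le\frac{3\alpha^2n}{\log(en)}.
\]
This completes the proof. \qed

\subsection*{Proof of Lemma \ref{lem:fclt}}

Identify a kernel $G$ with the random vector $G(\beps_0)$. Let $\mathcal G$ be the set of centered kernels with $\|G-G^{[h]}\|_2\le r(h)$ for all $h\ge0$. This set is closed and bounded in mean square, contains $0$ and all $G_{t,n}$, and is stable under $G\mapsto G^{[H]}$. By \eqref{B3}, $G_v\in\mathcal G$ for almost all $v$, and \eqref{B3} also holds with the squared norm.

\medskip\noindent\underline{A continuity estimate:}
There is a non-decreasing function $\vartheta$ with $\vartheta(x)\to0$ as $x\to0$, such that for all $N$ and all differences $K_1,\dots,K_N$ of elements of $\mathcal G$,
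\begin{equation}\label{eq:cont}
\Big(\EE\max_{k\le N}\Big\|\frac1{\sqrt N}\sum_{t\le k}K_t(\beps_t)\Big\|^2\Big)^{1/2}\le\vartheta\Big(\frac1N\sum_{t\le N}\|K_t\|_2^2\Big).
\end{equation}
To see this, fix $H\ge1$. The kernels $K_t-K_t^{[H]}$ satisfy \eqref{B1} with the sequence $2r(\max(h,H))$. Apply \eqref{eq:main1} with $\hg_t=I_d$ and $g_t=0$. Their contribution to the left side of \eqref{eq:cont} is then at most
\[
\varepsilon_H=72\sqrt d\sum_{h>H}\sqrt h\,\big(r(h-1)-r(h)\big),
\]
which tends to zero by \eqref{B2} and \eqref{eq:abel}. The vectors $K_t^{[H]}(\beps_t)$ are centered, and independent within each residue class modulo $H$. Doob's inequality in each class shows that \eqref{eq:cont} holds with $\vartheta(x)=\inf_H(\varepsilon_H+2\sqrt{Hx})$.

For centered vectors, $\|\Cov U-\Cov U'\|\le\|U-U'\|_2(\|U\|_2+\|U'\|_2)$. So \eqref{eq:cont} implies
\[
\sup_N\|V^{(N)}(G)-V^{(N)}(G')\|\le C\vartheta(\|G-G'\|_2^2),\qquad G,G'\in\mathcal G .
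\]
The limit $V(G^{[H]})$ exists by $H$-dependence, and $G^{[H]}\to G$. Hence $V$ is well defined, bounded and uniformly continuous on $\mathcal G$.

\medskip\noindent\underline{Weak convergence:}
For an integer $M$, the step function $G_v^M=(G_{\lceil vM\rceil,M})^{[M]}$ takes values in $\mathcal G$. Moreover, $x_M=\int_0^1\|G_v^M-G_v\|_2^2\,dv\to0$ as $M\to\infty$. Let $S_n^M(u)=n^{-1/2}\sum_{t\le un}G_{t/n}^M(\beps_t)$. Stacking the $M$ kernels gives a stationary $M$-dependent sequence. Donsker's theorem for such sequences yields
\[
S_n^M\wconv B^M=\int_0^\cdot V(G_v^M)^{1/2}dW_v .
\]
As $M\to\infty$, the integrand converges boundedly and in measure to $V_v^{1/2}$. So $B^M\to B$ uniformly in mean square. Finally, $n^{-1}\sum_t\|G_{t,n}-G_{t/n}^M\|_2^2\to x_M$, and \eqref{eq:cont} gives
\[
\lim_{M\to\infty}\limsup_{n\to\infty}\EE\sup_u\|S_n(u)-S_n^M(u)\|=0 .
\]
The claim follows from \citet[Theorem~3.2]{Billingsley}. \qed

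\subsection*{Proof of Theorem \ref{thm:fclt}}

\noindent\underline{The limit is well defined:}
Let $\mathcal F_u$ be generated by $\gamma\one_{[0,u]}$ and $B(\cdot\wedge u)$, and let $u<u'<u''$. The pair $(\gamma_n\one_{[0,u]},S_n(\cdot\wedge u))$ is $\beps_{\lceil un\rceil}$-measurable. In the increment $S_n(u'')-S_n(u')$, replace each $X_t$ by $X_t^{[H_n]}$, where $H_n=\lfloor\sqrt n\rfloor$. By \eqref{eq:cont}, this changes the increment by at most $\vartheta(r(H_n)^2)\to0$ in the norm $\|\cdot\|_2$. For large $n$, the modified increment is independent of $\beps_{\lceil un\rceil}$.

Passing to the limit, $B(u'')-B(u')$ is independent of $\mathcal F_u$. By continuity of the paths, it is then also independent of $\mathcal F_{u'+}$. So $B$ is a continuous martingale in the augmented filtration, with bracket $\int_0^\cdot V_v\,dv$. The left derivative of $u\mapsto\int_0^u\gamma(v)\,dv$ is a progressively measurable version of $\gamma$, and $\EE|\gamma|^2<\infty$ by \eqref{B4}. Hence the It\^o integral $\int\gamma\,dB$ exists.

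\medskip\noindent\underline{Delayed step multipliers:}
Fix $M\ge3$. For $f\in L_2[0,1]$, define a step function $P_Mf$ as follows. On $(\frac{j-1}M,\frac jM]$ it equals the average of $f$ over $(\frac{j-3}M,\frac{j-2}M]$ if $j\ge3$, and zero if $j\le2$. Then
\[
|P_Mf|\le|f|,\qquad\sup_v\|P_Mf(v)\|\le\sqrt M\,|f|,\qquad\lim_{M\to\infty}|P_Mf-f|=0 .
\]
Let $g_t^M=(P_M\gamma_n)(t/n)$, and let $\tS_n^M$ and $R_n^M$ be the processes $\tS_n$ and $R_n$ formed with these multipliers. Then
\[
\tS_n^M(u)=\sum_{j=1}^M(P_M\gamma_n)(\tfrac jM)\Big[S_n(u\wedge\tfrac jM)-S_n(u\wedge\tfrac{j-1}M)\Big].
\]
By \eqref{B4} and the continuous mapping theorem,
\begin{equation}\label{eq:step}
(\gamma_n,S_n,\tS_n^M)\wconv\Big(\gamma,B,\int_0^\cdot P_M\gamma\,dB\Big).
\end{equation}
By dominated convergence, $y_M=\EE|\gamma-P_M\gamma|^2\to0$. Doob's inequality and It\^o's isometry show that $\int P_M\gamma\,dB\to\int\gamma\,dB$ uniformly in mean square.

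For $n\ge2M$, the matrices $g_t^M$ satisfy \eqref{M} with the lag $\lfloor n/(2M)\rfloor$, and $\sum_t\|g_t^M\|_2^2\le CMn$. Use \eqref{eq:main2} and \eqref{eq:lag} with target zero. Since $\sqrt h\,r(h)\to0$ by \eqref{eq:abel}, we get
\begin{equation}\label{eq:RM}
\EE\sup_u\|R_n^M(u)\|\le C\sqrt{Mn}\;r\big(\lfloor n/(2M)\rfloor\big)\to0,\qquad n\to\infty .
\end{equation}

\medskip\noindent\underline{The approximation error:}
We apply \eqref{eq:main1} to the multipliers $\hg_t-g_t^M$, again with target zero. As $g_t^M$ is $\beps_t$-measurable, they have the same $\Upsilon_n$ and $\kappa_n$ as the $\hg_t$. By linearity, their correction process is $R_n-R_n^M$.

The functions $v\mapsto g^M_{\lceil vn\rceil}$ and $P_M\gamma_n$ differ on a set of measure at most $M/n$, and both are bounded by $\sqrt M|\gamma_n|$. Together with \eqref{B4}, this shows that $n^{-1}\sum_t\|g_t-g_t^M\|_2^2\to y_M$. Since $\Lambda_n=o(\sqrt n)$, also $n^{-1}\sum_t\|\hg_t-g_t^M\|_2^2\to y_M$. The sequence $\Omega_n$ is bounded by \eqref{B2} and \eqref{eq:abel}. Therefore \eqref{eq:main1} and \eqref{eq:RM} give
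\begin{equation}\label{eq:err}
\limsup_{n\to\infty}\EE\sup_u\|\tS_n(u)-R_n(u)-\tS_n^M(u)\|\le C\sqrt{y_M},
\end{equation}
with $C$ independent of $M$. Now \eqref{eq:joint} follows from \eqref{eq:step}, \eqref{eq:err} and \citet[Theorem~3.2]{Billingsley}.

\medskip\noindent\underline{Omitting the correction:}
If $\sup_u\|R_n(u)\|\to0$ in probability, then $R_n$ can be omitted. By \eqref{eq:main2}, this is so if $\Pi_n\to0$. Conversely, suppose that \eqref{eq:joint} holds without $R_n$. The continuous mapping theorem then gives $\tS_n-\tS_n^M\wconv\int(\gamma-P_M\gamma)\,dB$. Combining this with \eqref{eq:err} and letting $M\to\infty$, we find that $\sup_u\|R_n(u)\|\to0$ in probability.

Under \eqref{B4p}, the process $\int\gamma\,dB$ is centered Gaussian, with independent increments and covariance $\int_0^u\Sigma_v\,dv$ at time $u$. This proves \eqref{eq:fclt}. \qed

\subsection*{Proof of Corollary \ref{cor:iff}}

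That (b) implies (a) follows from Theorem~\ref{thm:fclt}, Remark~\ref{rem:phys} and \eqref{eq:lag}.

Assume (a). The choice $X_t=\eta_t$, $g_t=1$, $\hg_t=1+\bar\Lambda_n/\sqrt n$ shows that $\bar\Lambda_n=o(\sqrt n)$. Next, use Theorem~\ref{thm:lower}(i) with $a_j=(j+1)^{-\beta}$ and $\mu(h)=\bar\Lambda_n\one\{h>L_n\}$. This series is stationary and satisfies \eqref{P} with $\Theta_n=2$, for every $q$. The multipliers satisfy \eqref{M} and $\Lambda_n\le\bar\Lambda_n$, and
\[
\tS_n(1)=S_n(1)+\bar\Lambda_nr(L_n)+o_P(1).
\]
By (a), $\tS_n(1)$ and $S_n(1)$ have the same Gaussian limit, so $\bar\Lambda_nr(L_n)\to0$. Since $r(L)\asymp L^{1/2-\beta}$, this gives (b). \qed

\subsection*{Proof of Theorem \ref{thm:stud}}

We verify the conditions of Theorem~\ref{thm:fclt} for $\hg_t=\psi(\widehat V_t)$, $g_t=\psi(\EE\widehat V_t)$ and $r_n(h)=r(h)=C(h+1)^{1/2-\beta}$. Write $b,k,L$ for $b_n,k_n,L_n$, and note that $b=o(k)$ and $k=o(n)$.

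The matrix function $\psi$ is bounded, and it is Lipschitz in the Frobenius norm. Indeed, for symmetric matrices $A,A'$ with orthonormal eigenpairs $(x_i,u_i)$ and $(x_j',u_j')$,
\[
\|\psi(A)-\psi(A')\|^2=\sum_{i,j}\big(\psi(x_i)-\psi(x_j')\big)^2(u_i^Tu_j')^2\le C\|A-A'\|^2 .
\]

\medskip\noindent\underline{Influence of one seed:}
For each $h\ge0$, the vectors $\EE(X_t\mid\beps_{t-h})-\EE(X_t\mid\beps_{t-h-1})$ are martingale differences in $t$, with $\|\cdot\|_4$-norm at most $\delta_n(h)$. Burkholder's inequality and summation over $h$ give $\|U_s\|_4\le C$. Put $\delta_n(h)=0$ for $h<0$. By H\"older's inequality,
\[
\iota_{t,i}:=\|\widehat V_t-\widehat V_t^{(i)}\|_2\le\frac C{k\sqrt b}\sum_{l=0}^{b-1}\sum_{j\in J_n}\delta_n(t+j-l-i).
\]
Hence $\iota_{t,i}\le C\sqrt b/k$ and $\sum_i\iota_{t,i}\le C\sqrt b$, so that $\sum_i\iota_{t,i}^2\le Cb/k$. By \eqref{eq:ES} and the Lipschitz property,
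\[
\Lambda_n^2+\Upsilon_n^2\le Cnb/k=o(n/\log n).
\]

If $t-L<i\le t$, each argument $t+j-l-i$ is either negative or at least $L$. For these $i$, therefore, $\iota_{t,i}\le C(L+1)^{1-\beta}\sqrt b/k$. By \eqref{eq:ES}, we obtain $\lambda_n(h)\le C\sqrt{nhb}/k$ for all $h$, with the additional factor $(L+1)^{1-\beta}$ if $h\le L$. Since $\nu_n(h)\le Ch^{-1/2-\beta}$,
\[
\Pi_n\le C\frac{\sqrt{nb}}k\Big[(L+1)^{1-\beta}\sum_{1\le h\le L}h^{-\beta}+\sum_{h>L}h^{-\beta}\Big]
\le C\frac{\sqrt{nb}}k(L+1)^{1-\beta}\to0 .
\]

\medskip\noindent\underline{Convergence of the targets:}
Extend $G_{t,n}$, $G_v$ and $V_v$ by zero outside their index ranges, and let
\[
z_n(v)=\frac1b\sum_{l=0}^{b-1}\|G_{\lceil vn\rceil-l,n}-G_v\|_2^2 .
\]
By \eqref{B3}, the relation $b=o(n)$ and the continuity of translations in $L_2$, we have $\int_0^1z_n(v)\,dv\to0$. For almost all $v$ with $b\le\lceil vn\rceil\le n$, the estimate \eqref{eq:cont} gives
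\[
\|\Cov(U_{\lceil vn\rceil})-V^{(b)}(G_v)\|\le C\vartheta(z_n(v)).
\]
Also $V^{(b)}(G_v)\to V_v$, because $b\to\infty$. By bounded convergence, $v\mapsto\Cov(U_{\lceil vn\rceil})$ converges to $v\mapsto V_v$ in $L_1(\R)$. The function $v\mapsto\EE\widehat V_{\lceil vn\rceil}$ is an average of its translates by $j/n$, $j\in J_n$, and these shifts tend to zero uniformly. So it has the same limit in $L_1[0,1]$.

Thus \eqref{B4p} holds with $\gamma(v)=\psi(V_v)=V_v^{-1/2}$. Then $\Sigma_v=I_d$, and \eqref{eq:fclt} is the assertion. \qed

\end{document}
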